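\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\begin{description}\item[Proof.]}{\hfill$\Box$\end{description}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cpl}{{\sim}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Probability extension in Deterministic Bayesian Logic:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{flushleft}
$X\cap A=B\cap A\,,\quad X\ind A$\\
\emph{First the independence, then the conditional}
\end{flushleft}

\begin{abstract}
The main theorem of Dambreville's Deterministic Bayesian Logic (DBL) states that any probability on the classical propositions over finitely many atoms extends to all nested conditionals, multiplicatively on logically independent propositions. This paper gives a short, self-contained proof. The construction involves only finite Boolean algebras with a symmetric independence relation, and the conditional is defined once, at the end. A model of DBL, symmetry axiom included, is obtained directly. This one model serves for all probabilities, and null events need no limiting argument. The Bayes formula for the extension and the non-distortion of classical logic follow. The proof also bypasses a faulty step in the original argument.
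\end{abstract}

{\small\noindent\textbf{Keywords:} Conditional logic, Logical independence, Probability, Boolean algebra}

\section{Introduction}

A conditional probability is a number attached to two propositions. It is natural to ask whether it is also the probability of a single proposition $(\psi|\phi)$, which could then be negated, combined and conditioned like any other. The logic DBL of Dambreville~\cite{dbl} was designed for this purpose. It calls $\psi$ \emph{logically independent} of $\phi$ when $(\psi|\phi)$ is provably equivalent to $\psi$, and one of its axioms makes this relation symmetric. Its main theorem is the following~\cite[Proposition~10]{dbl}.
\begin{quote}
\emph{Over a finite set of atomic propositions, every probability on the classical propositions extends to a probability on DBL which is multiplicative on logically independent propositions.}
\end{quote}

\paragraph{Lewis triviality.}
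Lewis~\cite{lewis} showed that, trivial cases apart, no event of a given space has probability $P(B|A)$ for all probabilities $P$ on that space. The usual remedy is to enlarge the space and to extend each probability separately. Van Fraassen~\cite{fraassen} obtained positive results in this way, with arbitrary nesting for the weak conditional logic CE; see also Bacon~\cite{bacon}. The idea of evaluating a conditional by a fresh random draw when its antecedent fails goes back to~\cite{fraassen}. The symmetry of logical independence is not an axiom of CE.

\paragraph{Constructions by partial conditionals.}
The proof in~\cite{dbl} first treats a weaker logic, DBL$_\ast$, which lacks the symmetry axiom. A partial conditional operator is built on a sequence of finite algebras. The construction depends on whether, and when, the current antecedent was last treated, and seven properties are carried through the recursion. Strictly positive probabilities are extended by a second recursion, and the others by a limit of rational functions. Symmetry is then sought by a further construction, from a family $\mathcal K$ of probabilities. As defined there, this family is empty (appendix~\ref{app:remarks}).

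The same plan is followed for a modal version of the logic in~\cite{dmbl}. The later paper~\cite{ext} extends arbitrary Boolean algebras, by means of partial operators and Hahn series. Its main theorem does not include the symmetry of independence.

\paragraph{Contribution.}
No partial conditional is used here. The recursion carries only a symmetric relation, such that the elements independent of a given one form a subalgebra. Each step turns one event into the toss of a coin, and declares it independent of every event which does not depend on that coin. A single identity, equation~(\ref{eq:key}), shows that this can be done symmetrically, whatever the earlier steps were. The case distinction, the compatibility proofs for partial operators, the limit of probabilities and the detour through DBL$_\ast$ all disappear.

Two ingredients are taken from~\cite{dbl}. The enlarged space of section~\ref{sec:step} is Dambreville's space of pairs in other coordinates, with the same form of weights in the strictly positive case; these weights are the usual conditionally independent coupling. The description of a conditional as the unique independent solution of an equation is derived there as a logical corollary~\cite[section~3.1.13]{dbl}, and serves here as the definition. Treating independence as an abstract notion is also an old idea; see for example~\cite{stout}. The new point is to run the construction on the symmetric relation alone. The proof assumes only elementary Boolean algebra and the completeness of classical propositional calculus.

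\medskip
Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:models} builds the model. Section~\ref{sec:proba} proves the main theorem, as proposition~\ref{prop:main}, and section~\ref{sec:conclusion} concludes.

\section{Definition of the logic}\label{sec:logic}

The definitions of this section are those of~\cite{dbl}.

\subsection{Language}
Fix a finite non-empty set $\Theta$ of atomic propositions. The classical language $\cL_C$ is generated from $\Theta$ by $\neg$ and $\rightarrow$. The language $\cL$ is generated by $\neg$, $\rightarrow$ and the binary conditional $(\cdot|\cdot)$. The connectives $\vee,\wedge,\leftrightarrow$ are the usual abbreviations, $\top$ is $\theta_1\rightarrow\theta_1$ for a fixed $\theta_1\in\Theta$, and $\bot$ is $\neg\top$. Finally,
\[
\psi\times\phi\quad\text{abbreviates}\quad(\psi|\phi)\leftrightarrow\psi\,.
\]

\subsection{Rules and axioms}
A sequent $\Gamma\vdash\Delta$ is a pair of finite, possibly empty, sequences of propositions. Write $\{\Gamma\}$ for the set of terms of $\Gamma$. The sequents of DBL are generated by:
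\begin{description}\setlength{\itemsep}{0pt}
\item[CUT.] From $\Gamma\vdash\Delta,\phi$ and $\Lambda,\phi\vdash\Sigma$, infer $\Gamma,\Lambda\vdash\Delta,\Sigma$.
\item[STRUCT.] From $\Gamma\vdash\Delta$, infer $\Lambda\vdash\Sigma$ if $\{\Gamma\}\subset\{\Lambda\}\cup\{\top\}$ and $\{\Delta\}\subset\{\Sigma\}\cup\{\bot\}$.
\item[Modus ponens.] $\phi,\phi\rightarrow\psi\vdash\psi$.
\item[c1.] $\vdash\phi\rightarrow(\psi\rightarrow\phi)$.
\item[c2.] $\vdash(\eta\rightarrow(\phi\rightarrow\psi))\rightarrow((\eta\rightarrow\phi)\rightarrow(\eta\rightarrow\psi))$.
\item[c3.] $\vdash(\neg\phi\rightarrow\neg\psi)\rightarrow((\neg\phi\rightarrow\psi)\rightarrow\phi)$.
\item[b1.] $\phi\rightarrow\psi\vdash\neg\phi,(\psi|\phi)$.
\item[b2.] $\vdash(\psi\rightarrow\eta|\phi)\rightarrow((\psi|\phi)\rightarrow(\eta|\phi))$.
\item[b3.] $\vdash(\psi|\phi)\rightarrow(\phi\rightarrow\psi)$.
\item[b4.] $\vdash\neg(\neg\psi|\phi)\leftrightarrow(\psi|\phi)$.
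\item[b5.] $\psi\times\phi\vdash\phi\times\psi$.
\end{description}
In DBL$_\ast$, the symmetry axiom b5 is replaced by:
\begin{description}\setlength{\itemsep}{0pt}
\item[b5.weak.A.] $\psi\times\neg\phi\vdash\psi\times\phi$ and $\psi\times\phi\vdash\psi\times\neg\phi$.
\item[b5.weak.B.] $\psi\leftrightarrow\eta\vdash(\phi|\psi)\leftrightarrow(\phi|\eta)$.
\end{description}
From now on, $\vdash$ refers to either logic, and $\phi\equiv\psi$ means $\vdash\phi\leftrightarrow\psi$. The notations $\vdash_C$ and $\equiv_C$ refer to the system without the b-axioms. Since c1--c3 with modus ponens axiomatize classical propositional calculus~\cite[chapter~1]{mendelson}, a proposition $\phi\in\cL_C$ satisfies $\vdash_C\phi$ exactly when it is a tautology.

\section{Models}\label{sec:models}

\subsection{Definitions}
Boolean algebras are written $(\bB,\cup,\cap,\cpl,\emptyset,\Omega)$, with order $\subset$, and always $\emptyset\ne\Omega$. Subalgebras contain $\emptyset$ and $\Omega$.

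\paragraph{Independence algebra.}
Let $\ind$ be a binary relation on a Boolean algebra $\bB$, and put $\bI(A)=\{X\in\bB: X\ind A\}$. The pair $(\bB,\ind)$ is an \emph{independence algebra} if:
\begin{description}\setlength{\itemsep}{0pt}
\item[\quad i1.] $\ind$ is symmetric;
\item[\quad i2.] $\bI(A)$ is a subalgebra of $\bB$ for every $A$;
\item[\quad i3.] $A\ind B$, $A\ne\emptyset$ and $B\ne\emptyset$ imply $A\cap B\ne\emptyset$.
\end{description}
Properties i1 and i2 give
\begin{equation}\label{eq:basic}
\bI(\emptyset)=\bI(\Omega)=\bB\qquad\text{and}\qquad\bI(\cpl A)=\bI(A)\,.
\end{equation}
An independence algebra $(\bB',\ind')$ \emph{extends} $(\bB,\ind)$ if $\bB$ is a subalgebra of $\bB'$ and $A\ind B$ implies $A\ind'B$.

\paragraph{Solutions.}
For $A\ne\emptyset$, a \emph{solution} for the pair $(B,A)$ is an element $X$ such that
\[
X\ind A\qquad\text{and}\qquad X\cap A=B\cap A\,.
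\]
A solution remains a solution in every extension. The aim is to obtain an algebra in which all these pairs have solutions.

\subsection{Construction of the model}

\subsubsection{The elementary step}\label{sec:step}

\begin{proposition}\label{prop:step}
Let $(\bB,\ind)$ be a finite independence algebra and $A\in\bB\setminus\{\emptyset,\Omega\}$. There is a finite extension $(\bB',\ind')$ in which every pair $(B,A)$ has a solution.
\end{proposition}

\begin{pf}
Represent $\bB$ as the power set of a finite set $\Omega$, and put $A_0=\cpl A$, $A_1=A$. Call \emph{cells} the atoms of the subalgebra $\bI(A)$. They partition $\Omega$, and each of them meets both $A_0$ and $A_1$, by i3 and~(\ref{eq:basic}).

\emph{The algebra.} Define
\[
W=\bigcup_{C\text{ cell}}(C\cap A_0)\times(C\cap A_1)\,,\qquad
\Omega'=\{0,1\}\times W\,,\qquad
\rho(i,x_0,x_1)=x_i\,.
\]
Thus a coin $i$ chooses between two points of the same cell. The map $\rho:\Omega'\rightarrow\Omega$ is onto, so $\rho^{-1}$ embeds $\bB$ in $\bB'=\cP(\Omega')$. Identify $\bB$ with its image. Then $A_i$ becomes $\{i\}\times W$. Consider the subalgebras of $\bB'$ given by the two factors:
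\[
\bA=\{\emptyset,A_0,A_1,\Omega'\}\subset\bB\,,\qquad
\bS=\bigl\{\{0,1\}\times V: V\subset W\bigr\}\,.
\]
A set $B\in\bB$ belongs to $\bS$ exactly when $x_0\in B\Leftrightarrow x_1\in B$ for all $(x_0,x_1)\in W$. On each cell, the pairs of $W$ form a complete bipartite graph with two non-empty sides, which is connected. So this condition says that $B$ is a union of cells:
\begin{equation}\label{eq:key}
\bS\cap\bB=\bI(A)\,.
\end{equation}

\emph{The relation.} Let $\ind'$ consist of the following pairs and their reverses: the pairs of $\ind$, the pairs of $\bA\times\bS$, and the \emph{trivial} pairs, in which one member is $\emptyset$ or $\Omega'$.

Property i1 holds by definition. Property i3 is inherited for the old pairs and clear for the trivial ones. It holds on $\bA\times\bS$ because a product of non-empty sets is non-empty. For i2, the set $\bI'(X)=\{Y:Y\ind'X\}$ is
\[
\bI'(X)=\begin{cases}
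\bB'&\text{if }X\in\{\emptyset,\Omega'\},\\
\bS&\text{if }X\in\{A_0,A_1\},\\
\bI(X)&\text{if }X\in\bB\setminus\bA,\\
\bA&\text{if }X\in\bS\setminus\bB,\\
\{\emptyset,\Omega'\}&\text{if }X\notin\bB\cup\bS.
\end{cases}
\]
The second line holds because $\bI(A_i)=\bI(A)\subset\bS$ and $A_i\notin\bS$. In the third line, $X$ could gain new partners only from $\bA$, and only if $X\in\bS$. But then $X\ind A$ by~(\ref{eq:key}), so $\bI(X)$ already contains $\bA$. The other lines are read off the definition. In each case $\bI'(X)$ is a subalgebra.

\emph{The solutions.} For any $B\in\bB'$, write $B\cap A=\{1\}\times V$. Then $\{0,1\}\times V$ is a solution for $(B,A)$.
\end{pf}

\subsubsection{Limit}\label{sec:limit}
Start from $\bB_0=\cP(\{0,1\}^\Theta)$, with only the trivial pairs independent. This is an independence algebra. Given the finite independence algebra $\bB_n$, obtain $\bB_{n+1}$ by applying the elementary step successively to each of the finitely many $A\in\bB_n\setminus\{\emptyset,\Omega\}$.

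Let $(\bB_\infty,\ind)$ be the union of these increasing algebras and relations. It satisfies i1--i3, since any finitely many elements and independent pairs are present at some finite stage. Moreover, \emph{every pair $(B,A)$ with $A\ne\emptyset$ has a solution in $\bB_\infty$.} Indeed, if $A=\Omega$, then $B$ is a solution. Otherwise, take $n$ with $A,B\in\bB_n$; there is a solution in $\bB_{n+1}$.

\subsubsection{The conditional}

\begin{proposition}\label{prop:f}
There is a map $f:\bB_\infty\times\bB_\infty\rightarrow\bB_\infty$ such that, for all $A,B$:
\begin{description}\setlength{\itemsep}{0pt}
\item[\quad f1.] $f(\cdot,A)$ is a Boolean endomorphism of $\bB_\infty$;
\item[\quad f2.] $f(B,A)\ind A$ and $f(B,A)\cap A=B\cap A$;
\item[\quad f3.] $\emptyset\ne A\subset B$ implies $f(B,A)=\Omega$;
\item[\quad f4.] $f(B,A)=B$ if and only if $B\ind A$.
\end{description}
\end{proposition}

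\begin{pf}
Put $f(B,\emptyset)=B$. The four properties then hold for $A=\emptyset$, by~(\ref{eq:basic}).

Let $A\ne\emptyset$. The map $X\mapsto X\cap A$ is a Boolean morphism from $\bI(A)$ to the algebra of elements below $A$. Its kernel is trivial by i3, and it is onto because solutions exist. Hence it is an isomorphism, and $(B,A)$ has exactly one solution. Call it $f(B,A)$; this gives f2. The map $f(\cdot,A)$ is $B\mapsto B\cap A$ followed by the inverse isomorphism, which gives f1. Finally, $\Omega$ is a solution when $A\subset B$, and $B$ is a solution exactly when $B\ind A$. This gives f3 and f4.
\end{pf}

\subsection{Semantics}
An \emph{assignment} is a map $H:\cL\rightarrow\bB_\infty$ such that
\[
H(\neg\phi)=\cpl H(\phi)\,,\quad
H(\phi\rightarrow\psi)=\cpl H(\phi)\cup H(\psi)\,,\quad
H\bigl((\psi|\phi)\bigr)=f\bigl(H(\psi),H(\phi)\bigr)\,.
\]
Each map $\Theta\rightarrow\bB_\infty$ extends to a unique assignment. Note that $H(\phi\leftrightarrow\psi)=\Omega$ means $H(\phi)=H(\psi)$. Therefore, by f4,
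\begin{equation}\label{eq:times}
H(\psi\times\phi)=\Omega\quad\text{if and only if}\quad H(\psi)\ind H(\phi)\,.
\end{equation}

\begin{proposition}\label{prop:sound}
Let $\Gamma\vdash\Delta$ in DBL or in DBL$_\ast$. An assignment which maps every term of $\Gamma$ to $\Omega$ maps some term of $\Delta$ to $\Omega$.
\end{proposition}
The axioms are checked in appendix~\ref{app:sound}.

\paragraph{Canonical assignment.}
Let $H_0$ be the assignment given by $H_0(\theta)=\{v\in\{0,1\}^\Theta:v_\theta=1\}\in\bB_0$. For $\phi\in\cL_C$, the element $H_0(\phi)$ is the set of truth valuations satisfying $\phi$. Since $\Theta$ is finite, $H_0$ maps $\cL_C$ onto $\bB_0$. Two classical propositions have the same image exactly when they are classically equivalent.

\section{Extension of probability}\label{sec:proba}

\subsection{Definitions}
Following~\cite{dbl}, a \emph{probability over classical logic} is a map $\pi:\cL_C\rightarrow[0,\infty)$ which is constant on the classes of $\equiv_C$ and satisfies
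\begin{equation}\label{eq:proba}
\pi(\bot)=0\,,\qquad\pi(\top)=1\,,\qquad
\pi(\phi\wedge\psi)+\pi(\phi\vee\psi)=\pi(\phi)+\pi(\psi)\,.
\end{equation}
A \emph{multiplicative probability over DBL} (or DBL$_\ast$) is a map $\pi:\cL\rightarrow[0,\infty)$ which is constant on the classes of $\equiv$, satisfies~(\ref{eq:proba}), and is such that
\[
\vdash\phi\times\psi\quad\text{implies}\quad\pi(\phi\wedge\psi)=\pi(\phi)\pi(\psi)\,.
\]
Likewise, a finitely additive probability $P$ on an independence algebra is called \emph{multiplicative} if $A\ind B$ implies $P(A\cap B)=P(A)P(B)$. On trivial pairs this equality is automatic.

\subsection{Extension through the elementary step}

\begin{proposition}\label{prop:probstep}
Let $(\bB',\ind')$ be built from $(\bB,\ind)$ and $A$ as in section~\ref{sec:step}. Every multiplicative probability $P$ on $\bB$ extends to a multiplicative probability $P'$ on $\bB'$.
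\end{proposition}

\begin{pf}
For a non-empty $E\subset\Omega$, let $P_E$ be $P$ conditioned on $E$ if $P(E)>0$, and the uniform probability on $E$ otherwise. In both cases, $P(E)P_E(x)=P(x)$ for $x\in E$. For $(x_0,x_1)\in W$, lying in the cell $C$, put
\[
Q(x_0,x_1)=P(C)\,P_{C\cap A_0}(x_0)\,P_{C\cap A_1}(x_1)\,,\qquad
P'(i,x_0,x_1)=P(A_i)\,Q(x_0,x_1)\,.
\]
The total mass of $Q$ is $\sum_CP(C)=1$. So $P'$ is a product probability on $\{0,1\}\times W$, and is therefore multiplicative on the pairs of $\bA\times\bS$.

Let $x\in C\cap A_i$. Summing over the coordinate $x_{1-i}$, and then using $C\ind A_i$, gives
\[
P'\bigl(\rho^{-1}(x)\bigr)=P(A_i)P(C)\,P_{C\cap A_i}(x)=P(C\cap A_i)\,P_{C\cap A_i}(x)=P(x)\,.
\]
Thus $P'$ extends $P$. In particular, it is multiplicative on the old pairs too.
\end{pf}

\subsection{Extension over the logic}

\begin{proposition}[Main theorem]\label{prop:main}
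Let $\Theta$ be finite, and let $\pi$ be any probability over classical logic. There is a map $\overline\pi$ on $\cL$ which extends $\pi$ and is a multiplicative probability over both DBL and DBL$_\ast$. It satisfies the Bayes formula
\[
\overline\pi\bigl((\psi|\phi)\bigr)\,\overline\pi(\phi)=\overline\pi(\phi\wedge\psi)\qquad\text{for all }\phi,\psi\in\cL\,.
\]
\end{proposition}

\begin{pf}
The formula $P(H_0(\phi))=\pi(\phi)$, for $\phi\in\cL_C$, defines a probability on $\bB_0$. It is multiplicative, since all independent pairs of that stage are trivial. Extend it through each elementary step by proposition~\ref{prop:probstep}. The union of these extensions, still written $P$, is a finitely additive probability on $\bB_\infty$. It is multiplicative, since each independent pair is already independent at a finite stage.

Put $\overline\pi=P\circ H_0$. This map is non-negative, extends $\pi$ and satisfies~(\ref{eq:proba}). If $\phi\equiv\psi$, then $H_0(\phi)=H_0(\psi)$ by proposition~\ref{prop:sound}, so $\overline\pi(\phi)=\overline\pi(\psi)$. If $\vdash\phi\times\psi$, then $H_0(\phi)\ind H_0(\psi)$ by proposition~\ref{prop:sound} and~(\ref{eq:times}), so $\overline\pi(\phi\wedge\psi)=\overline\pi(\phi)\overline\pi(\psi)$.

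Finally, with $A=H_0(\phi)$ and $B=H_0(\psi)$, property f2 gives
\[
P\bigl(f(B,A)\bigr)P(A)=P\bigl(f(B,A)\cap A\bigr)=P(A\cap B)\,,
\]
which is the Bayes formula.
\end{pf}

\subsection{Consequences}

\paragraph{Non-distortion.}
\emph{If $\phi,\psi\in\cL_C$ and $\vdash\phi,\psi$ in DBL or DBL$_\ast$, then $\vdash_C\phi$ or $\vdash_C\psi$.} Indeed, proposition~\ref{prop:sound} gives $H_0(\phi)=\Omega$ or $H_0(\psi)=\Omega$, so one of the two is a tautology. This recovers Propositions~7 and~11 of~\cite{dbl}. Taking $\psi=\phi$ shows that neither logic proves a new classical proposition.

\paragraph{An example, and Lewis triviality.}
Apply the elementary step to $\Omega=\{a,b,c\}$ and $A=\{a,b\}$, with only trivial pairs independent and with positive masses $p_a,p_b,p_c$. The points $a$ and $b$ are unchanged, while $c$ splits into $c_a=(0,c,a)$ and $c_b=(0,c,b)$, with masses in the ratio $p_a:p_b$. The solution for $(\{a\},A)$ is $X=\{a,c_a\}$, and
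\[
P'(X)=p_a+p_c\,\frac{p_a}{p_a+p_b}=\frac{p_a}{p_a+p_b}\,.
\]
If $P$ is first conditioned on $\{a,c\}$ and then extended, $X$ has probability~$1$. If $P$ is first extended and then conditioned on $\{a,c\}$, the point $c_b\notin X$ keeps a positive mass. So extension does not commute with conditioning. As explained in~\cite{dbl}, this is why Lewis' argument does not apply.

\section{Conclusion}\label{sec:conclusion}
Over a finite set of atoms, the extension theorem for DBL reduces to one construction on finite sets, repeated countably often. Identity~(\ref{eq:key}) allows the independence relation to be enlarged symmetrically, and one marginal computation carries the probability along. The laws of the conditional need not be maintained during the construction, since they follow at the end from the uniqueness of solutions.

\begin{thebibliography}{9}
\bibitem{bacon} A.~Bacon, Stalnaker's thesis in context, \emph{The Review of Symbolic Logic} 8(1), 2015.
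\bibitem{dbl} F.~Dambreville, Deterministic Bayesian Logic, arXiv:cs/0411097. References are to the version formulated with sequents.
\bibitem{dmbl} F.~Dambreville, Deterministic modal Bayesian Logic: derive the Bayesian inference within the modal logic T, arXiv:math/0701801; see also arXiv:math/0509248.
\bibitem{ext} F.~Dambreville, Extension of Boolean algebra by a Bayesian operator; application to the definition of a Deterministic Bayesian Logic, arXiv:1109.6402.
\bibitem{lewis} D.~Lewis, Probabilities of conditionals and conditional probabilities, \emph{The Philosophical Review} 85, 1976, 297--315.
\bibitem{mendelson} E.~Mendelson, \emph{Introduction to Mathematical Logic}, Van Nostrand, 1964.
\bibitem{stout} L.~N.~Stout, Independence theories and generalized zero-one laws, \emph{Proceedings of the American Mathematical Society} 66(1), 1977.
\bibitem{fraassen} B.~C.~van Fraassen, Probabilities of conditionals, in W.~L.~Harper and C.~A.~Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol.~I, Reidel, 1976.
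\end{thebibliography}

\appendix

\section{Proof: soundness}\label{app:sound}
Fix an assignment $H$. Proposition~\ref{prop:sound} is proved by induction on the derivation.

\paragraph{Rules.}
For CUT, suppose that $H$ maps all terms of $\Gamma,\Lambda$ to $\Omega$. By the first premise, it maps to $\Omega$ either a term of $\Delta$ or the proposition $\phi$. In the latter case the second premise gives such a term in $\Sigma$. Rule STRUCT is sound because $H(\top)=\Omega$ and $H(\bot)=\emptyset\ne\Omega$.

\paragraph{Classical axioms.}
Modus ponens and c1--c3 hold in any Boolean algebra.

\paragraph{Axioms b1 to b4.}
If $H(\phi\rightarrow\psi)=\Omega$, then $H(\phi)\subset H(\psi)$. Either $H(\phi)=\emptyset$, so that $H(\neg\phi)=\Omega$, or $H((\psi|\phi))=\Omega$ by f3. This is b1. Axioms b2 and b4 follow from f1. Axiom b3 amounts to $f(B,A)\cap A\subset B$, which follows from f2.

\paragraph{Axiom b5 and its weak forms.}
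By~(\ref{eq:times}), b5 follows from i1, and b5.weak.A from~(\ref{eq:basic}). For b5.weak.B, the premise gives $H(\psi)=H(\eta)$, so the two conditionals have the same value.\hfill$\Box$

\section{Two remarks on the original argument}\label{app:remarks}
Nothing above depends on this appendix. It explains why two intermediate statements of~\cite{dbl} are not reproved. Fix $\theta\in\Theta$, and let $H$ be an assignment with $H(\theta)=\emptyset$. Then $H((\theta|\theta))=f(\emptyset,\emptyset)=\emptyset$. Proposition~\ref{prop:sound}, applied to $H$ and to $H_0$, shows that in both logics
\begin{equation}\label{eq:nonthm}
\nvdash(\theta|\theta)\,,\qquad\neg(\theta|\theta)\not\equiv\bot\,,\qquad\theta\not\equiv\bot\,.
\end{equation}

\paragraph{Completeness.}
Proposition~5 of~\cite{dbl} asserts, among other things, that a proposition is provable in DBL$_\ast$ whenever the canonical assignment of the model built there maps it to $\Omega$. That assignment gives $\theta$ a non-empty value, so it maps $(\theta|\theta)$ to $\Omega$, by b1. In view of~(\ref{eq:nonthm}), the assertion fails as stated. No completeness result is claimed or needed in the present paper.

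\paragraph{The passage from DBL$_\ast$ to DBL.}
Section~5.3 of~\cite{dbl} builds its model of DBL from the family $\mathcal K$ of multiplicative probabilities $P$ over DBL$_\ast$ with $P(\phi)>0$ for all $\phi\not\equiv\bot$. By~(\ref{eq:nonthm}), such a $P$ would have $P(\theta)>0$ and $P((\theta|\theta))<1$. But every multiplicative probability over DBL$_\ast$ satisfies $P((\theta|\theta))P(\theta)=P(\theta)$~\cite[section~5.4]{dbl}. Hence $\mathcal K$ is empty. The extension theorem itself is correct as stated, by proposition~\ref{prop:main}.

\end{document}
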